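# THE MULTI-TERMINAL VERTEX SEPARATOR PROBLEM: TERMINAL CYCLES AND CHVÁTAL CLOSURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a graph $G=(V\cup T,E)$ whose terminals $T$ form a stable set. The *multi-terminal vertex separator problem* asks for a smallest subset of $V$ meeting all paths between distinct terminals. Its natural relaxation has one inequality for each such path. We ask what Chvátal–Gomory rounding produces from this relaxation. We show that one round gives exactly the odd terminal cycle inequalities of Cornaz, Magnouche, Mahjoub and Martin, provided that the cycle and its legs are allowed to be walks. The resulting polytope has a cubic-time separation algorithm and a compact extended formulation. In contrast, for every fixed $r\ge2$, optimizing over the $r$-th closure is NP-hard, even with three terminals. The same hardness holds for the edge relaxation of the stable set problem in 3-colourable graphs. Finally, star tree, clique star and terminal tree inequalities on $f$ terminals have worst-case Chvátal rank $\Theta(\log f)$.

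**Keywords:** Vertex separator problem, Node multiway cut, Chvátal closure, Separation, Complexity, Stable set.

## 1 INTRODUCTION

Let $G=(V\cup T,E)$ be a simple graph in which $T$ is a stable set of terminals. A *terminal path* joins two distinct terminals and has its internal vertices in $V$. A *separator* is a subset of $V$ that meets every terminal path. Finding a smallest separator is the multi-terminal vertex separator problem, also known as node multiway cut. The convex hull $P(G,T)$ of the separators is the integer hull of

$$Q=\{x\in[0,1]^V:\ x(P)\ge1\ \text{ for every terminal path }P\},\tag{1}$$

where $x(P)$ is the sum over the internal vertices of $P$.

In [1] Cornaz, Magnouche, Mahjoub and Martin strengthened (1) by star tree, clique star, terminal cycle and terminal tree inequalities, which they separated heuristically. The study is continued in [2]. One proof in [1] also derives an inequality by rounding the sum of three path inequalities. This suggests a question: which inequalities does rounding produce from (1), and for how many rounds can all of them be used efficiently?

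Writing $Q^r$ for the $r$-th Chvátal closure of $Q$, we obtain the following answers.

- For every graph, $Q^1$ is described by (1) and the odd terminal cycle inequalities, extended to walks (Theorem 2). It can be separated in cubic time and has a compact extended formulation (Theorem 5).
- For every fixed $r\ge2$, optimizing over $Q^r$ is NP-hard, even with three terminals (Theorem 1).
- The other three families have logarithmic rank in the worst case (Theorems 3 and 4).

In [3] Garg, Vazirani and Yannakakis proved that (1) has half-integral optimal solutions. In [4] Jost and Naves characterized the instances for which no rounding is needed. Tree and wheel inequalities for the edge version of the problem appear in [5].

The closest work is due to Gerards and Schrijver [6]. It concerns the edge relaxation of the stable set problem in a graph $H$,

$$FR(H)=\{z\in[0,1]^{V(H)}:\ z_u+z_v\le1\ \text{ for all }uv\in E(H)\}.$$

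Its first closure is obtained by adding $z(C)\le(|C|-1)/2$ for all odd cycles $C$, and chordless cycles suffice. Up to the change of variables $z=1-x$, this is the case of Theorem 2 in which every vertex has a terminal of its own. Our extension rests on a known structure theorem for fractional path packings (see [7]), of which we include a short proof.

In [8] Eisenbrand, building on Caprara and Fischetti [9], proved that separation over the first closure of a general polyhedron is NP-hard. Versions inside the unit cube are given in [10] and [11]. Our hardness result holds already for $FR(H)$. We know of no earlier result on the complexity of its closures beyond the first.

Section 2 treats the closures of order at least two. Section 3 describes the first closure and bounds the ranks of the remaining families. Section 4 gives the separation algorithm.

We set $n=|V|$ and $k=|T|$. We write $N(\cdot)$ for neighbourhoods and $\chi^X$ for incidence vectors. For a rational polytope $K$, the *Chvátal closure* $K^1$ is the set of points satisfying

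$$wx\ge\left\lceil\min_{y\in K}wy\right\rceil\quad\text{for every integer vector }w.$$

Put $K^0=K$ and $K^{r+1}=(K^r)^1$. The *rank* of an inequality is the least $r$ for which it is valid on $Q^r$. We use two standard facts. The first is proved in [12, Chapter 23], and the second follows from the definition.

- **(F1)** If $F$ is a face of $K$, then $F^r=F\cap K^r$.
- **(F2)** If an affine map with integer coefficients and constants sends $K$ into $L$, then it sends $K^r$ into $L^r$.

## 2 COMPLEXITY ANALYSIS

A *triple polytope* is defined by $z\ge0$ and equations $z_i+z_j+z_l=1$, each on three distinct variables, with every variable in some equation. We first show that the first closure of a triple polytope is hard. We then simulate its $r$-th closure by the $(r+1)$-th closure of an edge relaxation.

### 2.1 Triple polytopes

As in [8] and [9], we start from a parity problem. Given sets $C_1,\dots,C_m$ of odd cardinality at least 3 and an integer $b\ge0$, is there an index set $I$ of odd size such that the symmetric difference $C_I=\triangle_{i\in I}C_i$ has at most $b$ elements?

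This problem is NP-hard. Indeed, it is NP-hard to find the minimum weight of a solution of a consistent linear system over $GF(2)$ [13]. The solutions are the sums of an odd number of vectors from a list computable by Gaussian elimination. Replacing each vector $c$ by $(c,c,1,1,1)$ commutes with such sums and turns weight $q$ into $2q+3$.

**Proposition 1:** Given a triple polytope $K$ and a rational point $z^*\in K$, it is NP-hard to decide whether $z^*\notin K^1$.

**Proof.** Take disjoint cycles $Z_1,\dots,Z_m$, and label the edges of $Z_i$ bijectively by the elements of $C_i$. Introduce a variable $a_u$ for each vertex $u$ and a variable $s_j$ for each label $j$. Let $K$ be given by nonnegativity and

$$a_u+a_v+s_j=1\quad\text{for every edge }uv\text{ with label }j.\tag{2}$$

Let $z'$ be the point with $a\equiv\frac12$, $s\equiv0$, and let $z''$ be the point with $a\equiv0$, $s\equiv1$. Put $\varepsilon=1/(b+1)$ and $z^*=(1-\varepsilon)z'+\varepsilon z''$. We claim that $z^*\in K^1$ if and only if $|C_I|\ge b+1$ for every $I$ of odd size.

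(⇒) Let $|I|$ be odd. Summing (2) over the cycles indexed by $I$ gives $2a(U)+\sum_jn_js_j=M$. Here $U$ is their vertex set, $M$ is odd, and $n_j$ is odd exactly when $j\in C_I$. Hence on $K$,

$$a(U)+\sum_j\lceil n_j/2\rceil s_j=\frac{M+s(C_I)}2\ge\frac M2.$$

Rounding shows that $s(C_I)\ge1$ on $K^1$. At $z^*$ this reads $|C_I|\ge b+1$.

(⇐) Let $w$ be an integer vector and $\gamma=\lceil\min_Kwz\rceil$. Since $z''$ is integral, $wz''\ge\gamma$. Every half-integral point $z\in K$ satisfies $wz\ge\gamma-\frac12$. If $wz'\ge\gamma$, then $wz^*\ge\gamma$. So assume that $wz'=\gamma-\frac12$. Let $I$ index the cycles whose vertices have odd total $w$-weight. Since $wz'$ is not an integer, $|I|$ is odd.

As the cycles are odd, (2) determines $a$ as an affine function of $s$. Let $z^{(j)}$ be the solution in which $s$ is the $j$-th unit vector. Its $a$-values are 0 or 1 on the cycles carrying label $j$, and $\frac12$ on the others. Thus $z^{(j)}$ is a half-integral point of $K$, and $wz^{(j)}\ge wz'$. Moreover,

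$$2\,(wz^{(j)}-wz')\equiv|\{i\in I:j\in C_i\}|\pmod 2.$$

Therefore $wz''-wz'=\sum_j(wz^{(j)}-wz')\ge|C_I|/2$, and

$$wz^*\ge\gamma-\tfrac12+\varepsilon|C_I|/2\ge\gamma.\qquad■$$

### 2.2 Graph transformation

A *diamond* consists of two adjacent *middle* vertices and two nonadjacent *tips*, each tip being adjacent to both middle vertices. Given a triple polytope $K$ and an integer $r\ge0$, we build a graph $H$ as follows:

- for each variable $z_i$, create a vertex $v_i$;
- for each equation, create a triangle with one corner for each of its variables;
- join $v_i$ to each corner representing $z_i$ by a *chain*. A chain is a path of two edges, called *links*, followed by $r+2$ diamonds glued tip to tip. The last tip is the corner.

The graph $H$ is 3-colourable. Colour each equation triangle with 1, 2, 3, and give the tips of a chain the colour of its corner. The middle vertices take the other two colours. Give every $v_i$ colour 1. Each remaining vertex has degree two and can be coloured last.

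A *pattern* $\theta$ assigns to each diamond $D$ a number $\theta_D\in\{0,\frac12,1\}$. The diamond is *balanced* if $\theta_D=\frac12$. For $z\in K$, define $\varphi_\theta(z)\in\mathbb R^{V(H)}$ as follows. On a chain of the variable $z_i$:

- the vertex $v_i$ and all tips receive $z_i$;
- the vertex between the links receives $1-z_i$;
- the middle vertices $m_D$ and $m'_D$ receive $\theta_D(1-z_i)$ and $(1-\theta_D)(1-z_i)$.

We write $\varphi$ for the map in which all diamonds are balanced.

**Proposition 2:** For $z\in K$, we have $z\in K^r$ if and only if $\varphi(z)\in FR(H)^{r+1}$.

**Proof.** Let $F$ be the face of $FR(H)^1$ on which all triangle inequalities and all edge inequalities of links are tight. Every point $\varphi_\theta(z)$ satisfies these equations. By (F1), it is enough to prove that $z\in K^r$ if and only if $\varphi(z)\in F^r$.

(⇐) On $F$, all tips of a chain have the same value as its vertex $v_i$. So the projection onto the vertices $v_i$ sends $F$ into $K$, and (F2) applies.

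(⇒) We prove the following statement by induction on $q=0,\dots,r$:

$$\text{if every chain has at least }q+2\text{ balanced diamonds, then }\varphi_\theta(K^q)\subseteq F^q.\tag{3}$$

Each round will use up at most one balanced diamond per chain, in the spirit of the rank lower bounds of [14].

Let $q=0$ and $y=\varphi_\theta(z)$. The bounds and the edge and triangle inequalities hold. Call $1-y_u-y_v$ the *slack* of an edge $uv$. The inequality of an odd cycle says that its total slack is at least 1.

A chordless odd cycle of length at least five runs through a whole chain, say of $z_i$, and uses one middle vertex of each diamond. This part of the cycle has even length, and two balanced diamonds give it slack at least $2(1-z_i)$. The rest of the cycle is an odd path whose ends both have value $z_i$. The alternating sum of its slacks is $1-2z_i$, so their sum is at least $2z_i-1$. The total slack is at least 1, and $y\in F$.

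Now assume (3) for $q$. Let $\theta$ have at least $q+3$ balanced diamonds per chain, let $z\in K^{q+1}$, and let $w$ be an integer vector. Put $\beta_D=w(m_D)-w(m'_D)$. The middle vertices of $D$ contribute

$$(1-z_i)\,\bigl(w(m'_D)+\theta_D\beta_D\bigr)$$

to $w\varphi_\theta(z)$. Consider each chain in which the sum of $\beta_D$ over the balanced diamonds is odd. In it, choose a balanced diamond with $\beta_D$ odd, and reset $\theta_D$ to 0 if $\beta_D>0$ and to 1 otherwise.

Let $\theta'$ be the new pattern. The affine function $g=w\varphi_{\theta'}$ has integer coefficients and an integer constant, and $g(z)\le w\varphi_\theta(z)$. By induction, $g\ge\min_{F^q}wy$ throughout $K^q$. Since $z\in K^{q+1}$, we get

$$w\varphi_\theta(z)\ge g(z)\ge\left\lceil\min_{y\in F^q}wy\right\rceil.$$

As $w$ is arbitrary, $\varphi_\theta(z)\in F^{q+1}$. ■

**Theorem 1:** Fix $r\ge2$. It is NP-hard to decide whether a given rational point lies outside $Q^r$, and to optimize a linear function over $Q^r$, even when $k=3$. Both statements also hold for $FR(H)^r$ with $H$ 3-colourable.

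**Proof.** By Proposition 2, membership in the $q$-th closure of a triple polytope reduces to membership in $FR(H)^{q+1}$, where $H$ is 3-coloured and has no isolated vertex. Adding a slack variable to each edge inequality turns $FR(H)$ into a triple polytope. By (F2), applied in both directions, this preserves membership in every closure. Starting from Proposition 1 and alternating the two reductions, we obtain hardness for $FR(H)^r$.

Now add terminals $t_1,t_2,t_3$ to $H$, and join $t_i$ to the vertices of colour $i$. Every edge of $H$ is the interior of a terminal path, and every terminal path contains an edge of $H$. Hence $x\mapsto1-x$ is a bijection between $Q$ and $FR(H)$, and by (F2) between their closures.

Each closure is generated by roundings of combinations of at most $n$ inequalities with multipliers in $[0,1]$ [12]. So both polytopes have descriptions with integer coefficients of absolute value at most $n^r$. By the equivalence of optimization and separation [15], membership reduces to optimization. ■

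## 3 POLYHEDRAL ANALYSIS

### 3.1 Terminal cycle inequalities

Let $f\ge3$ be odd. An *odd terminal cycle* of order $f$ consists of:

- a closed walk $C$ in $G[V]$ with $f$ distinct marked positions, occupied by vertices $q_1,\dots,q_f$ in cyclic order;
- terminals $t_1,\dots,t_f$ with $t_i\ne t_{i+1}$, indices being taken modulo $f$;
- for each $i$, a walk $L_i$ from $t_i$ to $q_i$ with internal vertices in $V$, called a *leg*.

Its inequality is

$$x(C)+\sum_{i=1}^fx(L_i)\ge\frac{f+1}2,\tag{4}$$

where $x(L_i)$ is the sum over the internal vertices of $L_i$, and all vertices are counted with multiplicity. The terminal cycle is *simple* if no vertex of $V$ is counted twice.

The terminal cycles of [1] are simple. Their inequality is printed there without the leg terms, which are needed when the legs have internal vertices.

**Proposition 3:** Inequality (4) is valid for $Q^1$.

**Proof.** Follow $L_i$, then $C$ to the next marked position, then $L_{i+1}$ backwards. This walk contains a terminal path, so its weight is at least 1 on $Q$. In half the sum of these $f$ inequalities, every position of $C$ and of the legs has coefficient at most 1. Thus the left side of (4) is at least $f/2$ on $Q$, and we round up. ■

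Walks cannot be avoided, and they can give large coefficients.

**Proposition 4:** For every odd $f\ge5$, there is a graph with three terminals in which an inequality (4) with coefficients 1 and $(f-1)/2$ defines a facet of $P(G,T)$.

**Proof.** Take a cycle $C=q_1\dots q_f$ and one more vertex $v$. Join $v$ to the first terminal and to $q_1,q_3,\dots,q_{f-2}$. Join the second terminal to $q_2,q_4,\dots,q_{f-1}$, and the third to $q_f$. Then (4) reads

$$x(C)+\frac{f-1}2\,x_v\ge\frac{f+1}2.$$

It is tight for the $f$ minimum vertex covers of $C$ and for $\{v,q_f\}$. These are $f+1=n$ affinely independent separators. It is not tight for the separator $V$. ■

### 3.2 Packing paths and terminal cycles

Let $\tau^*(G)=\min\{x(V):x\in Q\}$. By duality, this is the largest value of a *fractional packing*, that is, a nonnegative weighting of the terminal paths with load at most 1 on every vertex of $V$.

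We use the following result of [3]. Let $x$ minimize a positive weight function over $Q$. The *region* $R_t$ consists of $t$ and the vertices of value 0 that can be reached from $t$ through vertices of value 0. Among the vertices outside the regions, let $B$ be those adjacent to exactly one region, and $D$ those adjacent to at least two. Then $\bar x=\frac12\chi^B+\chi^D$ is also optimal. In particular, $2\tau^*(G)$ is an integer.

The next statement is known. It goes back to work of Pap and is proved in greater generality in [7], where simple odd terminal cycles are called wheels. The contraction step of our proof is similar to one used by Babenko [16].

**Proposition 5:** There exist $p\ge0$ terminal paths and $c\ge0$ simple odd terminal cycles of orders $f_1,\dots,f_c$, all pairwise disjoint on $V$, such that $p+\sum_if_i/2\ge\tau^*(G)$.

**Proof.** We use induction on $|V|+|E|$ and write $\tau^*=\tau^*(G)$. If deleting some edge preserves $\tau^*$, we are done. Otherwise each deletion lowers $\tau^*$ by at least $\frac12$, and therefore

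$$\text{every optimal fractional packing puts load at least }\tfrac12\text{ on every edge.}\tag{5}$$

*Case 1: some minimizer of $x(V)$ has a region $R_t\ne\{t\}$, or has $D\neq\emptyset$.*

Take an optimal fractional packing. By complementary slackness, each vertex of $B\cup D$ has load 1, and each path $P$ in the packing has $\bar x(P)=1$. So $P$ leaves the regions of its two ends either at two vertices of $B$ or at one common vertex of $D$. It meets $B\cup D$ nowhere else.

The initial segments of these paths, taken from both ends, form a flow. It carries at most 1 through each nonterminal vertex of a region and delivers 1 to each vertex of $B$. It delivers 2 to each vertex of $D$, with at most 1 coming from any one region. By flow integrality, there are internally disjoint paths through the regions: one to each vertex of $B$, and two from distinct terminals to each vertex of $D$.

Let $G_1$ be obtained by contracting each $R_t$ into $t$ and deleting $D$. A feasible vector for $G_1$ extends to $G$ by putting 1 on $D$ and 0 on the regions. Hence $\tau^*(G_1)\ge\tau^*-|D|$. Apply induction to $G_1$, and replace each edge joining a terminal to a vertex of $B$ by the corresponding path above. The paths to $D$ supply $|D|$ further terminal paths.

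*Case 2: otherwise.*

The sets $N(t)$ are now pairwise disjoint. With $A=N(T)$, the vector $\frac12\chi^A$ is optimal, and no optimal vector vanishes at a vertex of $A$. We show that $G[V]$ has maximum degree at most two.

Let $v\in V\setminus A$. Give weight $\frac12$ to $v$ and weight 1 to the other vertices, and let $\bar x$ be a half-integral optimum as above. If $\bar x_v=0$, its weight is at least $\tau^*$. If $\bar x_v>0$, some region contains a vertex of $A$. Then $\bar x(V)\ge\tau^*+\frac12$, and the weight is again at least $\tau^*$. By duality, some packing of value $\tau^*$ has load at most $\frac12$ at $v$. The edges at $v$ then have total load at most 1, so by (5) there are at most two of them.

In an optimal packing, the $|A|$ edges incident to terminals have total load $2\tau^*=|A|$, so each has load 1. The other edges at a vertex of $A$ thus have total load at most 1. Again there are at most two of them.

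Every component of $G[V]$ is therefore a path or a cycle. By complementary slackness, a path of the packing contains exactly two vertices of $A$, and these are consecutive among the vertices of $A$ in their component. By (5), any two such consecutive vertices are adjacent to distinct terminals. The weights of the packing form a fractional perfect matching on $A$.

If a component has an even number of vertices of $A$, pair them consecutively to get disjoint terminal paths. If the number is odd, the fractional perfect matching forces it to be at least 3 and the component to be a cycle. Together with its edges to terminals, this cycle is a simple odd terminal cycle. The total value is $|A|/2=\tau^*$. ■

### 3.3 The first closure

**Theorem 2:** For every graph $G$ with a stable set of terminals, $Q^1$ is the set of points of $Q$ that satisfy all inequalities (4).

**Proof.** One inclusion is Proposition 3. For the other, let $x\in Q$ satisfy (4), and let $w$ be an integer vector. We must show that $wx\ge\lceil\min_Qwy\rceil$.

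Write $w=w^+-w^-$ with $w^+$ and $w^-$ its positive and negative parts. Raising a coordinate to 1 keeps a point in $Q$, so $\min_Qwy=\min_Qw^+y-w^-(V)$. The inequality for $w$ thus follows from the one for $w^+$ and from $x\le1$. We may assume $w\ge0$.

Build $G^w$ by replacing each $v\in V$ with $w_v$ pairwise nonadjacent copies. Copies of adjacent vertices are adjacent, and each copy keeps the terminal neighbours of its original. Given a feasible vector for $G^w$, assign to $v$ the least value of a copy, or 1 if $w_v=0$. This gives a point of $Q$, and shows that $\tau^*(G^w)\ge\min_Qwy$.

Apply Proposition 5 to $G^w$ and map every copy back to its original. We obtain $p$ walks between distinct terminals and $c$ odd terminal cycles in $G$. Together they use each vertex $v$ at most $w_v$ times. Summing their inequalities yields

$$wx\ge p+\sum_{i=1}^c\frac{f_i+1}2.$$

The right side is an integer and is at least $\tau^*(G^w)$, so it is at least $\lceil\min_Qwy\rceil$. ■

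### 3.4 Star tree and clique star inequalities

A *star tree* consists of $f$ paths from a root $v_0\in V$ to distinct terminals, disjoint except at $v_0$. A *clique star* consists of a clique of size $f$ in $V$ and $f$ disjoint paths from it to distinct terminals. Their inequalities in [1] both have the form

$$y_1+\dots+y_f+(f-1)\,y_0\ge f-1.\tag{6}$$

Here $y_i$ is the sum of $x$ over the nonterminal vertices of the $i$-th path other than the root. We take $y_0=x_{v_0}$ for a star tree and $y_0=0$ for a clique star.

These inequalities behave like the clique inequalities of $FR(H)$, whose rank was determined by Hartmann [17]. We adapt the classical argument.

**Theorem 3:** For $f\ge2$, inequality (6) has rank at most $\lceil\log_2(f-1)\rceil$. Equality holds if $G$ is the clique star itself, or if $G$ is the star tree itself and its root is adjacent to no terminal.

**Proof.** For $f=2$, (6) is a path inequality. Let $2\le m<f\le2m-1$. Sum the inequalities (6) over all choices of $m$ paths, and scale so that each $y_i$ with $i\ge1$ has coefficient 1. The coefficient of $y_0$ and the right side both become $f-f/m$, which lies strictly between $f-2$ and $f-1$. One rounding gives (6). By induction, the rank is at most $r$ whenever $f\le2^r+1$.

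For the lower bound, let $f\ge3$ and consider the face of $Q$ on which $x$ vanishes outside $N(T)$. Under $z=1-x$, this face is $FR(K_f)$, and (6) becomes $\sum_iz_i\le1$. By (F1), it suffices to show that $\chi^X/(2^r+1)\in FR(K_f)^r$ for every vertex set $X$.

This holds for $r=0$. Assume it for $r$, and put $m=2^r+1$. Let $w$ be an integer vector, $W$ the sum of its positive entries, and $\beta=\lfloor\max\{wz:z\in FR(K_f)^r\}\rfloor\ge0$. If $W>0$, then $\beta\ge1$, since the unit vectors are feasible. By induction $W/m<\beta+1$, so $W\le m\beta+m-1\le(2m-1)\beta$. In all cases $w\chi^X/(2m-1)\le\beta$, as required. ■

### 3.5 Terminal tree inequalities

A *terminal tree* is a tree $R$ in $G$ whose $f\ge2$ leaves are terminals and whose other vertices lie in $V$. With $d_R$ denoting degrees in $R$, its inequality [1] is

$$\sum_{v\in V\cap R}(d_R(v)-1)\,x_v\ge f-1.\tag{7}$$

Averaging over all subtrees with a given number of leaves can overload the inner edges of $R$. We therefore choose the subtrees according to the shape of $R$.

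**Theorem 4:** Inequality (7) has rank at most $\log_{5/4}(f/2)$. If $G=R$ and the neighbour of every terminal has degree two, its rank is at least $\lceil\log_2(f-1)\rceil$.

**Proof.** The lower bound follows from the same face as in Theorem 3. For the upper bound we use induction on $f$. The case $f=2$ is a path inequality, so let $f\ge3$.

Suppress the vertices of degree two and split those of degree greater than three. This gives a tree $\tilde R$ with the same leaves and all inner degrees equal to three. Every edge of $R$ divides the leaves in the same way as some edge of $\tilde R$.

Root $\tilde R$ at a leaf and put $h=\lceil f/5\rceil$. Choose a lowest vertex with at least $h$ leaves in its subtree, and let $Z_1$ be the set of these leaves. Then choose a lowest vertex whose subtree has at least $h$ leaves outside $Z_1$, and let $Z_2$ be the set of these. Let $Z_3$ contain the remaining leaves.

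If $h=1$, then $Z_1$ and $Z_2$ are singletons. Otherwise each has at most $2(h-1)<2f/5$ elements. In both cases all three sets have at least $f/5$ elements. Two of them, say $X$ and $Y$, are each cut off by a single edge. They are $Z_1,Z_3$ if the second chosen vertex is an ancestor of the first, and $Z_1,Z_2$ otherwise.

The third set is partitioned into the leaf sets $B_1,\dots,B_p$ of the branches that hang, in this order, from the path between these two edges. Let $\mathcal F$ consist of the $2p+1$ sets

$$X\cup Y,\qquad X\cup B_1\cup\dots\cup B_i,\qquad B_i\cup\dots\cup B_p\cup Y\qquad(1\le i\le p).$$

Each has between 2 and $4f/5$ elements, and each leaf lies in exactly $p+1$ of them.

An edge in the branch of $X$, $Y$ or $B_j$ can split only the $p+1$ members containing that branch. The edge of the path between $B_j$ and $B_{j+1}$ splits $1+(p-j)+j=p+1$ members. So if $R_Z$ denotes the subtree of $R$ spanned by $Z\in\mathcal F$, every edge of $R$ lies in at most $p+1$ of these subtrees.

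Sum the inequalities (7) of the trees $R_Z$ and divide by $p+1$. For a nonterminal vertex $v$ of $R$, fix one incident edge $e$. If $v\in R_Z$, then $d_{R_Z}(v)-1$ is at most the number of edges of $R_Z$ at $v$ other than $e$. The resulting coefficient of $x_v$ is thus at most $d_R(v)-1$. The right side equals

$$f-\frac{2p+1}{p+1}>f-2.$$

One rounding gives (7). By induction, the inequalities used have rank at most $\log_{5/4}(f/2)-1$. ■

## 4 SEPARATION ALGORITHM

We reduce the separation of (4) to finding a shortest odd closed walk, as is done in [6] for stable sets. The passage to an extended formulation follows Yannakakis [18].

**Theorem 5:** The separation problem for $Q^1$ can be solved with $O((n+k)^3)$ arithmetic operations. Moreover, $Q^1$ is the projection of a polyhedron defined by $O(n^3k^3)$ inequalities.

**Proof.** After checking the bounds, we may assume $x\in[0,1]^V$. Let $d_t(v)$ be the least weight of a walk from $t$ to $v$ through $V$, counting $x_v$. Let $\rho(u,v)$ be the least weight of the internal vertices of a walk of positive length from $u$ to $v$ in $G[V]$. These values can be computed in $O((n+k)^3)$ operations. The path inequalities hold exactly when $d_t(v)\ge1$ for all $v\in N(s)$ with $s\ne t$. Assume that they hold.

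Define a graph $\Gamma$ on $V\times T$. For $s\neq t$, join $(u,s)$ and $(v,t)$ by an edge of length

$$\ell=d_s(u)+2\rho(u,v)+d_t(v)-1,\tag{8}$$

whenever the three walks exist. The path inequalities imply $\ell\ge0$.

A closed walk of $\Gamma$ with an odd number $f$ of edges describes an odd terminal cycle whose legs and arcs are shortest walks. Its length is twice the left side of (4), minus $f$. Hence some inequality (4) is violated if and only if $\Gamma$ has an odd closed walk of length less than 1. Such a walk is found by computing, for each vertex $\alpha$, a shortest path from $(\alpha,0)$ to $(\alpha,1)$ in the bipartite double cover of $\Gamma$.

The terminal $t_i$ only has to differ from $t_{i-1}$ and $t_{i+1}$. Replacing terminals one at a time, we may therefore assume that $t_i$ is among the three terminals nearest to $q_i$. This leaves at most $3n$ vertices of $\Gamma$, and the shortest paths take $O(n^3)$ operations. By Theorem 2, this solves the separation problem.

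For the extended formulation, keep all of $\Gamma$. Regard $d$ and $\rho$ as variables, define $\ell$ by (8), and add variables $\pi_\alpha(\beta,i)$ for $\alpha,\beta\in V\times T$ and $i\in\{0,1\}$. Impose $0\le x\le1$ and

$$\begin{array}{ll}
d_t(v)\le x_v & v\in N(t),\\
d_t(v)\ge1 & v\in N(s),\ s\ne t,\\
d_t(v)\le d_t(u)+x_v,\quad\rho(u,v)\le0 & uv\in E(G[V]),\\
\rho(u,v')\le\rho(u,v)+x_v & u\in V,\ vv'\in E(G[V]),\\
\pi_\alpha(\beta',1-i)\le\pi_\alpha(\beta,i)+\ell(\beta\beta') & \beta\beta'\in E(\Gamma),\\
\pi_\alpha(\alpha,0)=0,\quad\pi_\alpha(\alpha,1)\ge1. &
\end{array}$$

Edges are taken in both directions. A variable for which the corresponding walk does not exist is omitted, together with its constraints.

If $x\in Q^1$, the true distances satisfy this system. Conversely, in any solution, $d$ and $\rho$ are lower bounds on the true distances, so $x\in Q$. The constraints on $\pi$ then force every odd closed walk of $\Gamma$ to have true length at least 1. By Theorem 2, $x\in Q^1$. ■

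Theorems 1 and 5 together show that, unless P = NP, linear optimization over $Q^r$ for a fixed $r$ is polynomial exactly when $r\le1$.
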